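\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\proj}{\mathcal P}
\newcommand{\Xs}{X^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Deterministic Singular Value Projection in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-memory algorithms for affine rank minimization avoid storing an $n\times n$ matrix. For quantum tomography, however, each iteration still costs about $n^2$ operations and relies on a randomized singular value decomposition. We remove both the quadratic cost and the randomness. We give an explicit list of $rn^{1+o(1)}$ Pauli observables and a deterministic algorithm that recovers every rank-$r$ state from their expectation values in $r^{\omega-1}n^{1+o(1)}$ operations and $rn^{1+o(1)}$ memory. Here $\omega\le3$ is the exponent of dense linear algebra. The algorithm converges linearly, with no dependence on the condition number, and is stable in trace norm under noise and approximate low rank. It tolerates arbitrary corruption of any fixed fraction below one half of the measurement groups, which is optimal.
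\end{abstract}

\section{Introduction}
Suppose that a Hermitian matrix $\Xs\in\C^{n\times n}$ is close to rank $r\ll n$, and that we observe $y=\A\Xs+w\in\mathbb R^p$, where $\A$ is linear and $w$ is noise. A natural estimate solves
\[
\underset{X}{\text{minimize}}\ \ \|y-\A X\|\qquad\text{subject to}\quad\rank(X)\le r
\]
for a suitable norm. The unknown has about $2rn$ degrees of freedom. Ideally the number of observations, the memory and the running time would all be close to this number. For the observations this is classical: under the rank restricted isometry property (R-RIP), both convex relaxation \cite{RFP} and singular value projection (SVP) \cite{SVP} succeed.

The other two resources are critical in quantum tomography, where $n=2^q$ for $q$ qubits and $\A$ returns expectation values of Pauli strings. A random list of $O(rn\log^6n)$ strings has the R-RIP \cite{Liu,FGLE}, but the gradient of the data error is a dense matrix. Becker, Cevher and Kyrillidis \cite{BCK} avoided storing it by running a randomized SVD directly on the implicit gradient step, and reconstructed a 16-qubit state.

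Two obstacles remain in their scheme. The first is that one product with the gradient takes order $n^2$ operations. Gross et al.\ \cite{GLFBE} had noted this cost and proposed structured Pauli lists to avoid it, without a guarantee for all states. The cost is tied to the R-RIP itself.\footnote{Suppose $\|\A(uv^T)\|^2=(1\pm\delta)\|u\|^2\|v\|^2$ and $\A(uv^T)=\sum_{j\le R}(f_j^Tu)(g_j^Tv)z_j$. Put $c_j=\|f_j\|\|g_j\|\|z_j\|$. Pairing the tensor $\A$ with this expansion gives $\|\A\|_F^2\le\sqrt{1+\delta}\sum_jc_j$. Also $\|\A\|_F^2\ge(1-\delta)n^2$, so $R\ge\frac{1-\delta}{1+\delta}\,n^2\,\|\A\|_F^2/\sum_jc_j^2$. A formula with $R\ll n^2$ therefore needs heavy cancellation.} The second obstacle is that a black-box projection must be randomized. A deterministic routine that multiplies a matrix by fewer than $n$ vectors cannot distinguish $0$ from $xx^*$ when $x$ is orthogonal to all of them.

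Later work addresses parts of the problem. Approximate projections have been analyzed with no dependence on the condition number \cite{HIS,SH}, and convex programs can be run in optimal storage \cite{YUTC}. These methods still pay for products with the gradient, and the tomography algorithms of \cite{BKF,Kim} take at least quadratic time. Random sketches can be decoded quickly \cite{TYUC}, but they succeed with high probability for a fixed matrix, not for all matrices at once. The deterministic decoder of Forbes and Shpilka \cite{FS} takes at least quadratic time and assumes exact data. Recently, Grewal et al.\ \cite{GGHSS} achieved nearly linear time for pure states, using a randomized protocol and Pauli \emph{basis} measurements.

In this paper we choose the Pauli list so that the measurement operator factors along a shallow tree, and we compute the projection by passing low-dimensional subspaces up that tree. The main result is Theorem~\ref{thm:pauli}. One explicit list of $rn^{1+o(1)}$ Pauli strings works for all states. A deterministic iteration costing $r^{\omega-1}n^{1+o(1)}$ operations halves the trace-norm error until it reaches the noise level, even if almost half of the measurement groups are corrupted. We know of no published deterministic subquadratic algorithm for stable low-rank recovery from any measurement ensemble. With more general measurements, the same algorithm needs only $O(rn)$ observations and $O(rn)$ memory (Corollary~\ref{cor:opt}).

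Several ingredients come from elsewhere. Our substitute for the R-RIP is a matrix form of the $\ell_1$ isometry of expanders \cite{BGIKS}. The closest vector result is the deterministic sparse Walsh--Hadamard transform of Cheraghchi and Indyk \cite{CI}. The list adapts the alternation of unbiased bases and extractors due to Indyk \cite{Indyk} and to Fawzi, Hayden and Sen \cite{FHS}. Merging and truncating subspaces is familiar from \cite{Liberty,IO}, and we use matrix multiplicative weights \cite{AK} for a small inner problem. The main new ingredient is the decoder. Its analysis shows that the \emph{ranges} of the residual blocks locate the error, and that these ranges can be merged with small loss while the ambient dimension grows back to $n$.

\section{Preliminary material}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. For Hermitian $X$, the matrix $\proj_r(X)=X_r$ keeps $r$ eigenvalues of largest modulus. By Mirsky's theorem it is a best rank-$r$ approximation in each of these norms. A general matrix can be handled by padding it to a square and recovering its Hermitian and skew-Hermitian parts at rank $2r$.

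We count exact arithmetic operations. A product or Hermitian eigendecomposition of dense $D\times D$ matrices is treated as exact and charged $O(D^\omega)$, where $2\le\omega\le3$. The textbook convention is $\omega=3$; see \cite{Sob} for faster deterministic eigensolvers. We make no claim about bit complexity.

\subsection{Splitters}
\begin{definition}\label{def:split}
Let $s\le n$. Matrices $F_1,\dots,F_M\in\C^{n'\times n}$ with $\sum_aF_a^*F_a=I$ form an \emph{$(s,\epsilon)$-splitter} if
\begin{equation}\label{eq:split}
\sum_{a=1}^M\Big\|U^*F_a^*F_aU-\frac1MU^*U\Big\|_*\le\epsilon\|U\|_F^2
\end{equation}
for every $U$ with $n$ rows and at most $s$ columns.
\end{definition}
The case $s=1$ corresponds to the metric uncertainty relations of \cite{FHS}. In general, a splitter is a form of quantum-to-classical extractor \cite{BFW} against side information of dimension $s$.

The next lemma replaces the R-RIP. It is in the spirit of the duality between decoupling and preservation of geometry in \cite{HW}. All omitted proofs are in the appendix.

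\begin{lemma}[Trace-norm isometry]\label{lem:iso}
Let $F_1,\dots,F_M$ be an $(s,\epsilon)$-splitter. Write a Hermitian matrix as $E=UJU^*$, where $U$ has orthogonal columns and $J$ is a diagonal sign matrix, so that $\|U\|_F^2=\|E\|_*$. Then $\|F_aEF_a^*\|_*\le\|F_aU\|_F^2$, and hence $\sum_a\|F_aEF_a^*\|_*\le\|E\|_*$. If $\rank(E)\le s$, then also
\begin{align}
\sum_a\big(\|F_aU\|_F^2-\|F_aEF_a^*\|_*\big)&\le2\epsilon\|E\|_*,\label{eq:loss}\\
\sum_a\big|\,\|F_aEF_a^*\|_*-\|E\|_*/M\,\big|&\le3\epsilon\|E\|_*.\label{eq:flat}
\end{align}
\end{lemma}

To construct splitters, it is enough to test matrices with orthonormal columns, which we call isometries.

\begin{lemma}\label{lem:reduce}
Suppose $\sum_aF_a^*F_a=I$ and \eqref{eq:split} holds with constant $\epsilon\in(0,1)$ for all isometries with at most $s$ columns. Then the $F_a$ form an $(s,4\epsilon^{1/4})$-splitter.
\end{lemma}

\subsection{Measurement trees}
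Take dimensions $n=n_0\ge n_1\ge\dots\ge n_t=d$ with $t\ge1$. For each level $j$, take a splitter $F^{(j)}_1,\dots,F^{(j)}_{M_j}\in\C^{n_j\times n_{j-1}}$. A node of depth $j$ is a sequence $v=(a_1,\dots,a_j)$, and its children are written $va$. Each of the $N=\prod_jM_j$ leaves $i=(a_1,\dots,a_t)$ has a matrix
\[
A_i=F^{(t)}_{a_t}\cdots F^{(1)}_{a_1}\in\C^{d\times n}.
\]
We observe the Hermitian $d\times d$ blocks
\begin{equation}\label{eq:data}
Y_i=A_i\Xs A_i^*+W_i .
\end{equation}
The \emph{redundancy} is $K=Nd/n$, so the data consist of $p=Knd$ real numbers.

Errors add under composition. If $(F_a)$ and $(F'_b)$ are splitters with errors $\epsilon$ and $\epsilon'$, apply \eqref{eq:split} for $(F'_b)$ to each $F_aU$, and then \eqref{eq:split} for $(F_a)$ to $U$. Since $\sum_a\|F_aU\|_F^2=\|U\|_F^2$, the list $(F'_bF_a)$ has error at most $\epsilon+\epsilon'$.

Throughout, $\beta\in(0,1/2]$ is fixed and $\alpha=(\beta/200)^2$.

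\begin{definition}
A tree is \emph{admissible for rank $r$} if there are integers $\lambda\ge t/\alpha$ and $s$, with $2r\lambda^t\le s\le d$, such that every level is an $(s,1/\lambda)$-splitter. We put $k_j=2r\lambda^{t-j}$.
\end{definition}
The leaves of an admissible tree form an $(s,\alpha)$-splitter.

\section{Algorithm}
\subsection{A deterministic range finder}
Let $P_i$ project onto the range of the $i$th residual block. We will show that the current error lies mostly in the dominant eigenspace of
\[
T=\sum_iA_i^*P_iA_i .
\]
Algorithm~\ref{alg:merge} finds a small subspace that captures this eigenspace. It takes the place of the randomized SVD in \cite{BCK}.

\begin{algorithm}[ht]
\caption{\texttt{Merge}}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE orthogonal projectors $P_i$ of rank at most $2r$, one for each leaf
\STATE $\Pi_i\leftarrow P_i$ for each leaf \COMMENT{projectors are stored as orthonormal bases}
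\FOR{$j=t-1,\dots,0$ and each node $v$ of depth $j$}
\STATE $S_v\leftarrow\sum_aF_a^{(j+1)*}\,\Pi_{va}\,F_a^{(j+1)}$ \COMMENT{kept in factored form}
\STATE $\Pi_v\leftarrow$ projector onto the $\min\{k_j,\rank S_v\}$ leading eigenvectors of $S_v$
\ENDFOR
\RETURN an orthonormal basis $Q$ of the range of $\Pi=\Pi_{\rm root}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:merge}
On an admissible tree, $\rank\Pi\le s$ and $T\preceq\Pi+2\alpha I$.
\end{lemma}
\begin{proof}
The rank is at most $k_0\le s$. Let $v$ have depth $j<t$, write $F_a=F_a^{(j+1)}$, and let the isometry $V$ hold $k_j$ leading eigenvectors of $S_v$. Since $\rank\Pi_{va}\le k_{j+1}$, inequality \eqref{eq:split} gives
\[
\tr(V^*S_vV)=\sum_a\tr(\Pi_{va}F_aVV^*F_a^*)\le\sum_a\|V^*F_a^*F_aV\|_{(k_{j+1})}\le k_{j+1}+\frac{k_j}\lambda=\frac{2k_j}\lambda .
\]
Every discarded eigenvalue is therefore at most $2/\lambda$. As $0\preceq S_v\preceq I$, we obtain $S_v\preceq\Pi_v+(2/\lambda)I$.

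Now put $T_i=P_i$ at the leaves and $T_v=\sum_aF_a^*T_{va}F_a$ elsewhere. Because $\sum_aF_a^*F_a=I$, induction gives $T_v\preceq\Pi_v+2(t-j)\lambda^{-1}I$. At the root, $T_v=T$ and $t/\lambda\le\alpha$.
\end{proof}

\subsection{Projected descent}
Given $Q$ and residual blocks $R_i$, we approximately minimize
\[
\varphi(Z)=\sum_i\|R_i-B_iZB_i^*\|_*,\qquad B_i=A_iQ,
\]
over small Hermitian matrices $Z$ in a trace-norm ball. The radius is set by a median, so that corrupted blocks cannot inflate it. We then update the iterate and project to rank $r$, as in SVP.

\begin{algorithm}[ht]
\caption{Deterministic low-memory SVP}\label{alg:svp}
\begin{algorithmic}[1]
\STATE $\widetilde Y_i\leftarrow\proj_r(Y_i)$ for each leaf; $X_0\leftarrow0$; $L_0\leftarrow\lceil\alpha^{-1}\ln(2s)\rceil$
\FOR{$m=0,1,\dots$}
\STATE $R_i\leftarrow\widetilde Y_i-A_iX_mA_i^*$, and $P_i\leftarrow$ projector onto the range of $R_i$
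\STATE $h\leftarrow N\cdot\operatorname{median}_i\|R_i\|_*$
\STATE $Q\leftarrow\texttt{Merge}((P_i)_i)$; $B_i\leftarrow A_iQ$; $\Sigma\leftarrow0$
\FOR{$l=1,\dots,L_0$}
\STATE $Z_l\leftarrow2h\,\sinh(\Sigma)/\tr\cosh(\Sigma)$
\STATE $\Sigma\leftarrow\Sigma+\sqrt\alpha\,\sum_iB_i^*\sign(R_i-B_iZ_lB_i^*)B_i$
\ENDFOR
\STATE $\bar Z\leftarrow L_0^{-1}\sum_lZ_l$; $X_{m+1}\leftarrow\proj_r(X_m+Q\bar ZQ^*)$ \COMMENT{kept in factored form}
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $Q$ has no columns, the correction $Q\bar ZQ^*$ is zero.

\section{Convergence}
\begin{theorem}[Iteration invariant]\label{thm:inv}
Let the tree be admissible for rank $r$, let $\Xs$ be any Hermitian matrix, and let the data be \eqref{eq:data}. For any set $\G$ of at least $(1/2+\beta)N$ leaves, put
\[
\nu=2\|\Xs-\Xs_r\|_*+2\sum_{i\in\G}\|W_i\|_{(2r)} .
\]
Then Algorithm~\ref{alg:svp} satisfies
\[
\|X_{m+1}-\Xs_r\|_*\le\max\Big\{\tfrac12\|X_m-\Xs_r\|_*,\ \frac{10\nu}\alpha\Big\}.
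\]
Consequently, for an absolute constant $C$,
\begin{equation}\label{eq:final}
\|X_m-\Xs\|_*\le2^{-m}\|\Xs\|_*+C\beta^{-2}\Big(\|\Xs-\Xs_r\|_*+\sum_{i\in\G}\|W_i\|_{(2r)}\Big).
\end{equation}
\end{theorem}
The algorithm is given neither $\G$ nor $\nu$, and the blocks outside $\G$ are arbitrary.

\begin{proposition}[Cost]\label{prop:cost}
Let the tree be admissible and put $M=\max_jM_j$. Suppose each $F_a^{(j)}$ and its adjoint can be applied to $s$ vectors in $O(\tau n_{j-1}s^{\omega-1})$ operations and $O(n_{j-1}s)$ workspace, where $\tau\ge1$. Then the initialization and each iteration of Algorithm~\ref{alg:svp} take
\[
O\big(Knd^{\omega-1}(t\tau M^3+\alpha^{-1}\log s)\big)
\]
operations. The memory is $O(Knd+M^2s^2)$, in addition to the description of the splitters.
\end{proposition}

Our first application attains the optimal order of observations and of memory.

\begin{corollary}\label{cor:opt}
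Fix $\eta>0$. For all $r\le n$ there is a tree with $p=O(rn)$ on which Algorithm~\ref{alg:svp} satisfies \eqref{eq:final} for all $\Xs$ and all noise. It uses $O(rn)$ memory, including the tree, and $O(r^{\omega-1}n^{1+\eta})$ operations per iteration. The implied constants depend only on $\eta$ and $\beta$.
\end{corollary}
This tree is built from one small matrix that is drawn at random once. The next section removes that last use of randomness.

\section{Application: quantum tomography}
A Pauli string is a Kronecker product of $q$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. A Clifford unitary conjugates Pauli strings to signed Pauli strings. Logarithms are in base two unless written $\ln$.

\begin{theorem}[Main result]\label{thm:pauli}
Fix $\beta\in(0,1/2]$. Let $q\ge2$, $n=2^q$ and $1\le r\le n$. There is a factor $\Gamma=2^{O_\beta(\sqrt q\log^3q)}=n^{o(1)}$ for which the following hold.
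\begin{enumerate}
\item In time $\Gamma rn$ one can deterministically list $p\le\Gamma rn$ Pauli strings $E_1,\dots,E_p$, with repetitions allowed, divided into groups of equal size.
\item Given $y\in\mathbb R^p$ and $m\ge1$, a deterministic algorithm returns a factored Hermitian matrix $X_m$ of rank at most $r$. It uses $m\Gamma nr^{\omega-1}$ operations and $\Gamma rn$ memory.
\item Let $\Xs$ be any Hermitian matrix and put $w_j=y_j-\tr(E_j\Xs)$. Let $w_\G$ be the restriction of $w$ to any collection of at least a $1/2+\beta$ fraction of the groups. Then, for an absolute constant $C$,
\[
\|X_m-\Xs\|_*\le2^{-m}\|\Xs\|_*+C\beta^{-2}\Big(\|\Xs-\Xs_r\|_*+\sqrt{\frac{rn}p}\,\|w_\G\|_2\Big).
\]
\end{enumerate}
\end{theorem}

The noise term has the form that the R-RIP gives in trace norm for worst-case noise, after the usual scaling of the Pauli operator by $\sqrt{n/p}$. The number of observations and the memory are optimal up to $\Gamma$. Up to the same factor, an iteration costs as much as orthonormalizing an $n\times r$ factor by block operations. The fraction $1/2$ cannot be improved, since half of the groups could report one state and the other half a different state.

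The list comes from the following splitter.

\begin{lemma}[Clifford splitters]\label{lem:cliff}
There is an absolute constant $c_0\ge1$ with the following property. Let $u,\ell,s\ge1$ be integers and let $\epsilon\in(0,1/2)$, with $u-\log s\ge c_0(\ell+\log(1/\epsilon))$. Then there are $K_0=2^{O(\log^3(u/\epsilon))}$ Clifford unitaries $C_\kappa$ on $u$ qubits such that
\[
F_{\kappa,z}=K_0^{-1/2}(e_z^*\otimes I)\,C_\kappa,\qquad z\in\{0,1\}^\ell,
\]
is an $(s,\epsilon)$-splitter. A circuit for each $C_\kappa$ is computable in time $\mathrm{poly}(u/\epsilon)$. The unitary and its inverse can be applied to a vector in $2^u\mathrm{poly}(u)$ operations.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
Put $\ell=\lceil\sqrt q\rceil$, $\lambda=\lceil\ell/\alpha\rceil$ and $s=2r\lambda^\ell$. Start with $u=q$. While $u-\log s\ge c_0(\ell+\log\lambda)$, add a level from Lemma~\ref{lem:cliff} with $\epsilon=1/\lambda$, and decrease $u$ by $\ell$. This gives $t\le q/\ell\le\ell$ levels. If $t\ge1$, then $d\ge s$ and the tree is admissible. The redundancy $K$ is the product of the numbers $K_0$ over the levels. Hence
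\[
K=2^{O(\sqrt q\log^3q)},\qquad M=2^{\ell+O(\log^3q)},\qquad d\le r\,2^{O(\sqrt q\log q)},\qquad\tau=\mathrm{poly}(q).
\]
Proposition~\ref{prop:cost} now gives the stated time and memory.

Next we express the blocks through Pauli strings. The unitaries available at a level do not depend on the earlier indices $z$. The leaves therefore have the form
\[
A_{\kappa,z}=K^{-1/2}(e_z^*\otimes I_d)\,C_\kappa,\qquad z\in\{0,1\}^{t\ell},
\]
where $C_\kappa$ now ranges over $K$ Clifford unitaries on $q$ qubits. Group $\kappa$ consists of the $nd$ operators $C_\kappa^*(\sigma_z^a\otimes P)C_\kappa$. Here $a\in\{0,1\}^{t\ell}$, $\sigma_z^a=\bigotimes_j\sigma_z^{a_j}$, and $P$ is a Pauli string on $\log d$ qubits. Each of these operators is a Pauli string up to a sign. We compute the string and the sign in time $\mathrm{poly}(q)$, and absorb the sign into the data. Thus $p=Knd$.

From the data, form
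\[
Y_{\kappa,z}=\frac1{Kn}\sum_{a,P}(-1)^{a\cdot z}\,y_{\kappa,a,P}\,P .
\]
Transforming one qubit at a time does this in $O(pq)$ operations. The matrices $\sigma_z^a\otimes P$ are an orthogonal basis of the block diagonal matrices, and each has squared Frobenius norm $n$. Hence \eqref{eq:data} holds with $\sum_z\|W_{\kappa,z}\|_F^2=\|w_\kappa\|_2^2/(K^2n)$, where $w_\kappa$ is the noise in group $\kappa$. Identify $\G$ with the leaves of the chosen groups. By Cauchy--Schwarz and $N=Kn/d$,
\[
\sum_{i\in\G}\|W_i\|_{(2r)}\le\sqrt{2rN}\,\frac{\|w_\G\|_2}{K\sqrt n}=\sqrt{\frac{2rn}p}\,\|w_\G\|_2 .
\]
The error bound follows from \eqref{eq:final}.

If $t=0$, then $n\le r2^{O(\sqrt q\log q)}$. We use a single group of all $n^2$ strings, so that $N=1$ and $A_1=I$, and return $\proj_r(Y_1)$. The costs are as stated, and the error bound follows from \eqref{eq:pre} in the appendix.
\end{proof}

\section{Conclusion}
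Stable low-rank tomography from Pauli expectation values requires neither quadratic time nor randomness. The gain comes from giving up the Euclidean isometry in favor of a trace-norm isometry that factors along a tree.

The result has limits. It concerns a designed list, and does not speed up recovery from the uniformly random lists used in \cite{BCK}. Its noise bound matches the R-RIP bound in trace norm, and we have not proved the corresponding Frobenius bound. It is also asymptotic: our constants give no advantage at 16 qubits, and we report no experiments. Whether $\Gamma$ can be made polylogarithmic in $n$ with a deterministic decoder remains open.

\appendix
\section{Proofs}
We use two standard inequalities \cite[Ch.~3]{Wat}. The Powers--St\o rmer inequality states that $\|A-B\|_F^2\le\|A^2-B^2\|_*$ for $A,B\succeq0$. The Fuchs--van de Graaf inequality states that $\|\rho-\sigma\|_*\le2\sqrt{1-f^2}$ for density matrices with fidelity $f=\|\rho^{1/2}\sigma^{1/2}\|_*$.

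\begin{proof}[Proof of Lemma~\ref{lem:iso}]
The first claim is H\"older's inequality. Now suppose $U$ has at most $s$ columns. Put $H_a=(U^*F_a^*F_aU)^{1/2}$ and $H=(U^*U/M)^{1/2}$. The matrix $H$ is diagonal, so it commutes with $J$. By the polar decomposition of $F_aU$,
\[
\|F_aEF_a^*\|_*=\|H_aJH_a\|_*\ge\tr(JH_aJH_a)=\|H_a\|_F^2-\tfrac12\|H_a-JH_aJ\|_F^2\ge\|F_aU\|_F^2-2\|H_a-H\|_F^2 .
\]
Powers--St\o rmer and \eqref{eq:split} give $\sum_a\|H_a-H\|_F^2\le\epsilon\|E\|_*$, which proves \eqref{eq:loss}. Taking traces in \eqref{eq:split} gives $\sum_a|\,\|F_aU\|_F^2-\|E\|_*/M|\le\epsilon\|E\|_*$. Adding the two bounds proves \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We first bound the noise and the radius. We then show that \texttt{Merge} captures the error and that the inner loop estimates it.

\emph{Noise.} The matrix $\widetilde Y_i-A_i\Xs_rA_i^*$ has rank at most $2r$, so its trace norm $\nu_i$ equals its $(2r)$-norm. By Mirsky's theorem and the triangle inequality, $\nu_i\le2\|Y_i-A_i\Xs_rA_i^*\|_{(2r)}$. The first claim of Lemma~\ref{lem:iso}, applied to $\Xs-\Xs_r$, gives
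\begin{equation}\label{eq:pre}
\sum_{i\in\G}\nu_i=\sum_{i\in\G}\|\widetilde Y_i-A_i\Xs_rA_i^*\|_*\le\nu .
\end{equation}
Put $E=\Xs_r-X_m$, $e=\|E\|_*$ and $\widehat E=Q\bar ZQ^*$. Both $E$ and $R_i$ have rank at most $2r$, and $\|R_i-A_iEA_i^*\|_*=\nu_i$. Mirsky's theorem also gives
\begin{equation}\label{eq:trunc}
\|X_{m+1}-\Xs_r\|_*\le2\|\widehat E-E\|_* .
\end{equation}

\emph{Radius.} By \eqref{eq:flat} and \eqref{eq:pre}, $\sum_{i\in\G}|N\|R_i\|_*-e|\le N(3\alpha e+\nu)$. Fewer than $\beta N$ of these terms exceed $(3\alpha e+\nu)/\beta$. More than $N/2$ leaves therefore meet this bound, and so does the median:
\begin{equation}\label{eq:median}
|h-e|\le(3\alpha e+\nu)/\beta .
\end{equation}
Also $\|\widehat E\|_*\le2h$, since $|\sinh|\le\cosh$.

If $\nu>\alpha e$, then $h\le\nu/\alpha+4\nu/\beta\le2\nu/\alpha$. Hence $\|\widehat E-E\|_*\le2h+e\le5\nu/\alpha$, and \eqref{eq:trunc} settles this case. From now on assume $\nu\le\alpha e$. Then \eqref{eq:median} gives $e\le2h\le3e$.

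\emph{Subspace.} Write $E=UJU^*$ as in Lemma~\ref{lem:iso}. Since $P_iR_iP_i=R_i$,
\[
\|P_iA_iU\|_F^2\ge\|P_iA_iEA_i^*P_i\|_*\ge\|R_i\|_*-\nu_i\ge\|A_iEA_i^*\|_*-2\nu_i .
\]
The terms in \eqref{eq:loss} are nonnegative, so we may restrict that sum to $\G$ and obtain
\begin{equation}\label{eq:miss}
\sum_{i\in\G}\|(I-P_i)A_iU\|_F^2\le2\alpha e+2\nu\le4\alpha e .
\end{equation}
Put $g=|\G|/N\ge1/2+\beta$ and $\Lambda=\sum_{i\in\G}A_i^*A_i$. Applying \eqref{eq:split} to unit vectors gives $\|\Lambda-gI\|\le\alpha$. Let $V=(I-\Pi)U$. By Lemma~\ref{lem:merge},
\[
\sum_i\|P_iA_iV\|_F^2=\tr(V^*TV)\le2\alpha\|V\|_F^2 .
\]
Using the real Frobenius inner product, Cauchy--Schwarz and \eqref{eq:miss}, we get
\begin{align*}
g\|V\|_F^2=g\langle V,U\rangle
&\le\alpha\sqrt e\,\|V\|_F+\sum_{i\in\G}\langle P_iA_iV,A_iU\rangle+\sum_{i\in\G}\langle A_iV,(I-P_i)A_iU\rangle\\
&\le(\sqrt\alpha+\sqrt2+2)\sqrt{\alpha e}\,\|V\|_F .
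\end{align*}
Thus $\|V\|_F\le7\sqrt{\alpha e}$. Put $E'=\Pi E\Pi$. Since $E-E'=VJU^*+\Pi UJV^*$,
\begin{equation}\label{eq:cap}
\|E-E'\|_*\le14\sqrt\alpha\,e,\qquad\sum_{i\in\G}\|R_i-A_iE'A_i^*\|_*\le\nu+14\sqrt\alpha\,e\le15\sqrt\alpha\,e .
\end{equation}

\emph{Inner loop.} We use the matrix multiplicative weights bound \cite{AK}. Let $D_1,\dots,D_{L_0}$ be Hermitian $k\times k$ matrices with $\|D_l\|\le1$, let $0<\theta\le1$, and let $\rho_l$ be the density matrix proportional to $\exp(-\theta\sum_{l'<l}D_{l'})$. Then
\[
\sum_l\tr(D_l\rho_l)\le\lambda_{\min}\Big(\sum_lD_l\Big)+\theta L_0+\frac{\ln k}\theta .
\]
The matrix $G_l=-\sum_iB_i^*\sign(R_i-B_iZ_lB_i^*)B_i$ is a subgradient of $\varphi$ at $Z_l$. It satisfies $\|G_l\|\le1$ because $\sum_iB_i^*B_i=I$. Take $D_l=\diag(G_l,-G_l)$ and $\theta=\sqrt\alpha$, so that $k\le2s$. Then $Z_l$ is $2h$ times the difference of the two diagonal blocks of $\rho_l$, and $\lambda_{\min}(\sum_lD_l)=-\|\sum_lG_l\|$. The matrix $Z'=Q^*EQ$ has $\|Z'\|_*\le e\le2h$. By convexity,
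\begin{equation}\label{eq:upper}
\varphi(\bar Z)-\varphi(Z')\le\frac1{L_0}\sum_l\langle G_l,Z_l-Z'\rangle\le4h\sqrt\alpha\le6\sqrt\alpha\,e .
\end{equation}

For a lower bound, put $\Delta=\widehat E-E'$, which has rank at most $s$, and let $c_i=\|A_i\Delta A_i^*\|_*$. The $i$th term of $\varphi(\bar Z)-\varphi(Z')$ is at least $c_i-2\|R_i-A_iE'A_i^*\|_*$, and it is also at least $-c_i$. Use the first bound on $\G$ and the second elsewhere. By \eqref{eq:flat} and \eqref{eq:cap},
\[
\varphi(\bar Z)-\varphi(Z')\ge(2g-1-3\alpha)\|\Delta\|_*-30\sqrt\alpha\,e\ge\beta\|\Delta\|_*-30\sqrt\alpha\,e .
\]
Comparison with \eqref{eq:upper} gives $\|\Delta\|_*\le36\sqrt\alpha\,e/\beta$. Therefore
\[
\|\widehat E-E\|_*\le(36/\beta+14)\sqrt\alpha\,e\le\tfrac{43}{200}\,e\le e/4 ,
\]
and \eqref{eq:trunc} proves the invariant. Iterating from $X_0=0$ gives \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
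Stacking the matrices of a splitter gives an isometry, so $M_jn_j\ge n_{j-1}$. The dimensions of the nodes at any one depth therefore sum to at most $Nd=Kn$. Passing $Q$, or the factor of $X_m$, down the tree costs $O(t\tau MKns^{\omega-1})$.

At a node $v$ of depth $j$ in \texttt{Merge}, we have $S_v=BB^*$. Here $B$ consists of the at most $M$ blocks $F_a^*Q_{va}$, and $Q_{va}$ is the stored basis for $\Pi_{va}$. We form $B^*B$ one pair of blocks at a time, in $O(M^2\tau n_js^{\omega-1})$ operations. We diagonalize it in $O((Ms)^\omega)\le O(M^3n_js^{\omega-1})$ operations. Its eigenvectors with nonzero eigenvalue yield those of $S_v$ after multiplication by $B$, again one block at a time. Summing over the nodes gives $O(t\tau M^3Kns^{\omega-1})$. Only two consecutive depths are stored, so the memory is $O(Kns+M^2s^2)$.

The initialization, the residual computations and each inner step cost $O(Nd^\omega)=O(Knd^{\omega-1})$ and use $O(Knd)$ memory. The median costs $O(N)$. The final projection acts on a factorization with at most $2s$ columns, and costs $O(ns^{\omega-1})$ by the same Gram matrix method.
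\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Inequality \eqref{eq:split} is unchanged by scaling $U$, appending zero columns, or multiplying on the right by a unitary. We may thus take $U=Q\rho^{1/2}$, where $Q$ is an isometry with $s$ columns and $\rho=\diag(\rho_1\ge\dots\ge\rho_s)$ is a density matrix. Put $\rho_{s+1}=0$ and $H_a=MQ^*F_a^*F_aQ$. Let $H_a^{(k)}$ be the leading $k\times k$ block of $H_a$. By hypothesis, the average over $a$ of $\|H_a^{(k)}-I\|_*$ is at most $\epsilon k$.

Fix $a$ and take the Cholesky factorization $H_a+\epsilon I=R^*R$, with $R$ upper triangular and positive on the diagonal. Using $x\ge1+\ln x$ and summation by parts,
\[
\|R\rho\|_*\ge\sum_k\rho_kR_{kk}\ge1+\sum_k\rho_k\ln R_{kk}=1+\frac12\sum_k(\rho_k-\rho_{k+1})\ln\det(H_a^{(k)}+\epsilon I).
\]
For $x\ge0$ we have $\ln(x+\epsilon)\ge-\ln(1/\epsilon)|x-1|$. This is clear for $x\ge1$ and follows from concavity on $[0,1]$. Since $\sum_kk(\rho_k-\rho_{k+1})=1$, the average of $\|R\rho\|_*$ over $a$ is at least $1-\frac\epsilon2\ln\frac1\epsilon\ge1-\sqrt\epsilon$.

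The matrix $R\rho$ has the same singular values as $H_a^{1/2}\rho$ stacked on $\sqrt\epsilon\rho$. Hence $\|H_a^{1/2}\rho\|_*\ge\|R\rho\|_*-\sqrt\epsilon$, and
\[
f:=\frac1M\sum_a\|H_a^{1/2}\rho\|_*\ge1-2\sqrt\epsilon .
\]
The number $f$ is the fidelity between the density matrices $\bigoplus_a\rho^{1/2}H_a\rho^{1/2}/M$ and $\bigoplus_a\rho/M$. The trace norm of their difference is the left side of \eqref{eq:split}. By Fuchs--van de Graaf it is at most $2\sqrt{2(1-f)}\le4\epsilon^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cliff}]
We need two known constructions. Put $D=2^u$.

The first is a family of mutually unbiased bases \cite{WF}. For $b\in\mathbb F_{2^u}$, let $S_b$ be the symmetric $0/1$ matrix of the form $(x,x')\mapsto\mathrm{Tr}(bxx')$. Let $V_b$ be the normalized Walsh--Hadamard matrix times $\diag(\mathrm i^{\,x^TS_bx})$, with the exponent computed over the integers. These are Clifford unitaries. For $b\ne b'$, the matrix $S_b-S_{b'}$ is invertible modulo $2$, and all entries of $V_bV_{b'}^*$ have modulus $D^{-1/2}$.

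The second is Trevisan's extractor \cite{Tre}, as analyzed by De, Portmann, Vidick and Renner \cite[Theorem~4.6 and Section~5.1]{DPVR}. We use their result in the following form. There is an absolute constant $c$ such that, for $\ell\le u$ and $\zeta\in(0,1/2)$, there are $2^{O(\log^3(u/\zeta))}$ linear maps $L_\xi:\mathbb F_2^u\to\mathbb F_2^\ell$, each computable in time $\mathrm{poly}(u/\zeta)$, with this property. Suppose matrices $\rho_x\succeq0$, for $x\in\mathbb F_2^u$, sum to a density matrix $\rho$ and satisfy $\rho_x\preceq2^{-c(\ell+\log(1/\zeta))}\rho$. Then
\begin{equation}\label{eq:ext}
\operatorname*{avg}_\xi\sum_{z\in\mathbb F_2^\ell}\Big\|\sum_{x:L_\xi x=z}\rho_x-2^{-\ell}\rho\Big\|_*\le\zeta .
\end{equation}
The maps are linear because every output bit is a coordinate, selected by $\xi$, of the Reed--Solomon code concatenated with the Hadamard code.

Set $\epsilon_1=(\epsilon/4)^4$, $\zeta=\epsilon_1/6$ and $K_1=\lceil8/\epsilon_1\rceil$. For large enough $c_0$, the hypothesis of the lemma implies $K_1\le D$ and
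\begin{equation}\label{eq:entropy}
2K_1\sqrt{s/D}\le2^{-c(\ell+\log(1/\zeta))}.
\end{equation}
Apply \eqref{eq:ext} to the scalars $\rho_x=1/D$. A map that is not onto contributes at least $1$, so at most a $\zeta$ fraction of the maps are not onto. Replace those by a fixed surjection. Then \eqref{eq:ext} holds in general with $3\zeta$ in place of $\zeta$.

Extend each $L_\xi$ to an invertible linear map whose first $\ell$ output bits are $L_\xi x$. The corresponding permutation matrix $O_\xi$ is a Clifford unitary. Our unitaries are $C_{(b,\xi)}=O_\xi V_b$, for all $\xi$ and for $K_1$ fixed values of $b$. Their number and their costs are as claimed.

Let $Q$ be an isometry with $k\le s$ columns, and let $v_{b,x}$ be row $x$ of $V_bQ$. Call $(b,x)$ \emph{heavy} if $\|v_{b,x}\|^2>\mu$, where $\mu=K_1\sqrt{k/D}$. Since $\sum_x\|v_{b,x}\|^2=k$, there are at most $K_1k/\mu=\sqrt{kD}$ heavy pairs. Let $H$ have the rows $e_x^*V_b$ for heavy $(b,x)$. The entries of $HH^*-I$ have modulus at most $D^{-1/2}$, so $\|HH^*-I\|_F\le\sqrt k$. Consequently,
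\begin{equation}\label{eq:heavy}
\sum_{(b,x)\text{ heavy}}\|v_{b,x}\|^2=\|HQ\|_F^2\le\|HH^*\|_{(k)}\le k+\sqrt k\,\|HH^*-I\|_F\le2k .
\end{equation}

Put $\rho_{b,x}=v_{b,x}^*v_{b,x}/k$, so that $\sum_x\rho_{b,x}=I/k$. Spread the heavy part uniformly by setting
\[
\rho'_{b,x}=\mathbf 1[(b,x)\text{ not heavy}]\,\rho_{b,x}+\frac1D\sum_{x':(b,x')\text{ heavy}}\rho_{b,x'} .
\]
Then $\sum_x\rho'_{b,x}=I/k$ and $\rho'_{b,x}\preceq(\mu+1/D)I/k\preceq2\mu I/k$. By \eqref{eq:entropy}, the extractor bound applies to $(\rho'_{b,x})_x$ for each $b$. By \eqref{eq:heavy}, the average over $b$ of $\sum_x\|\rho_{b,x}-\rho'_{b,x}\|_*$ is at most $4/K_1$. Finally,
\[
Q^*F_{(b,\xi),z}^*F_{(b,\xi),z}Q=\frac k{K_0}\sum_{x:L_\xi x=z}\rho_{b,x}.
\]
The left side of \eqref{eq:split} for $U=Q$ is therefore at most $k(3\zeta+4/K_1)\le\epsilon_1k$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
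We use one small splitter repeatedly, as in the tensor construction of Indyk and Szarek \cite{IS}. Put $t=\max\{2,\lceil3/\eta\rceil\}$, $\lambda=\lceil t/\alpha\rceil$, $s=2r\lambda^t$ and $\gamma=(4\lambda)^{-4}/8$. For large integers $c_1,c_2$ depending only on $\gamma$, let
\[
d=c_1s,\qquad L=\lceil(n/d)^{1/t}\rceil,\qquad D=Ld,\qquad M=c_2L .
\]
Pad $\Xs$ with zeros to dimension $L^td=O(n)$. Cropping the output increases neither its rank nor its error.

Let $G$ be an $Md\times D$ complex Gaussian matrix with entries of variance $1/(Md)$. For a matrix $B$ made of $M$ blocks $B_a\in\C^{d\times k}$, where $k\le s$, put
\[
\psi(B)^2=\sum_a\sum_{l\le k}\big(\sigma_l(B_a)-M^{-1/2}\big)^2 .
\]
The function $\psi$ is $1$-Lipschitz in the Frobenius norm. Fix an isometry $Q\in\C^{D\times k}$. The standard bounds on singular values of Gaussian matrices \cite{Ver} give $\mathbb E\,\psi(GQ)^2\le Ck^2/d\le\gamma^2k$. By Gaussian concentration, $\psi(GQ)\le2\gamma\sqrt k$ except with probability $\exp(-c\gamma^2kMd)$.

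The isometries with $k$ columns have a $\gamma$-net in operator norm of size at most $(3/\gamma)^{2Dk}$. Also $Md=c_2D$. For large $c_2$, with probability at least $1-2e^{-D}$, the bound on $\psi$ holds on all these nets and the singular values of $G$ lie in $[1-\gamma,1+\gamma]$.

On this event, $F=G(G^*G)^{-1/2}$ is an isometry with $\|F-G\|\le\gamma$. Hence $\psi(FQ)\le4\gamma\sqrt k$ for every isometry $Q$ with $k\le s$ columns. By Cauchy--Schwarz, the blocks $F_a$ of $F$ satisfy
\[
\sum_a\|Q^*F_a^*F_aQ-I/M\|_*\le\psi(FQ)\big(\|FQ\|_F+\sqrt k\big)\le8\gamma k .
\]
By Lemma~\ref{lem:reduce}, they form an $(s,1/\lambda)$-splitter. So do the matrices $I\otimes F_a$: divide $U$ into blocks of $D$ rows and add the inequalities \eqref{eq:split}.

Take $F_a^{(j)}=I_{L^{t-j}}\otimes F_a$. This tree is admissible, with $K=c_2^t$, $d=O(r)$ and $\tau=O(1)$. Moreover $M^3=O(n^\eta)$. Since $t\ge2$, both $M^2s^2$ and the size of $F$ are $O(L^2d^2)=O(rn)$. Theorem~\ref{thm:inv} and Proposition~\ref{prop:cost} give the result.
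\end{proof}

\end{document}
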